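# On Sharp Subdifferential Estimates for Marginal Functions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Mordukhovich and Shao estimated the basic and singular subdifferentials of a marginal function in arbitrary Banach spaces by unions of coderivatives of the constraint mapping. We consider closed-graph constraints and lower semicontinuous costs that are strictly differentiable at the optimal solutions, assuming semicompactness only for approximate solutions. We replace the coderivative unions by sets that are never larger and can be much smaller, even in one dimension. When the solution set at the reference parameter is compact, we prove that no smaller estimates can be formed from the same first-order data. If the parameter space is also separable, both estimates are equalities for a generic perturbation of the cost preserving these data.

*Keywords:* Marginal functions, limiting subdifferentials, coderivatives, sharp estimates, Baire category, Banach spaces

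*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 49J53, 90C31

## 1. Introduction

A central task of subdifferential calculus is to describe the subgradients of the *marginal function*

$$m(x):=\inf\{\varphi(x,y)\mid y\in\Phi(x)\}\tag{1.1}$$

without solving the perturbed problems. Here $\varphi:X\times Y\to\bar{\mathbb R}$ is a cost function and $\Phi:X\rightrightarrows Y$ is a multifunction between Banach spaces. Let $M(x)$ be the set of minimizers in (1.1), fix $\bar x$ with $m(\bar x)$ finite, and put $\Sigma:=\{\bar x\}\times M(\bar x)$. Mordukhovich and Shao [16, Theorem 4.1] proved that

$$\partial m(\bar x)\subset\bigcup_{p\in\Sigma}\big[\varphi'_x(p)+D^*\Phi(p)(\varphi'_y(p))\big],\qquad \partial^\infty m(\bar x)\subset\bigcup_{p\in\Sigma}D^*\Phi(p)(0).\tag{1.2}$$

They assumed that $\operatorname{gph}\Phi$ is closed, that $\varphi$ is lower semicontinuous (l.s.c.) on $\operatorname{gph}\Phi$ and strictly differentiable on $\Sigma$, and that $M$ is lower semicompact around $\bar x$. The right-hand sides of (1.2) depend only on $\Phi$, on $\Sigma$, and on the restriction of $\varphi'$ to $\Sigma$. We call these three objects the *first-order data* of the problem.

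Estimates of this kind have been developed in several directions. Nonsmooth costs are treated in [14, 15, 17, 20], and infima that need not be attained in [18, 20]. Smaller upper bounds have been obtained through enhanced multipliers [8] and through directional constructions [1, 2]; see also the recent preprint [13]. Equalities for Fréchet or limiting subgradients appear in [9, 15] under additional assumptions, such as the existence of calm selections of $M$. To our knowledge, the *smallest* estimates obtainable from the first-order data have not been identified, even in finite dimensions.

This paper identifies them when $M(\bar x)$ is compact. We construct two sets $\Lambda$ and $\Lambda^\infty$ from the first-order data. Theorem 4.1 shows, under weaker assumptions than those of [16], that they contain $\partial m(\bar x)$ and $\partial^\infty m(\bar x)$ and are contained in the respective unions in (1.2). This part does not require $M(\bar x)$ to be compact. In Example 5.3, where $X=Y=\mathbb R$, both unions equal $\mathbb R$ while $\Lambda=\Lambda^\infty=\{0\}$.

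Theorem 4.2 provides the converse for compact $M(\bar x)$. In arbitrary Banach spaces, each element of $\Lambda$ (of $\Lambda^\infty$) is a basic (singular) subgradient of the marginal function of an arbitrarily close cost with the same first-order data. If $X$ is separable, a generic such cost attains both entire sets simultaneously. In Hilbert spaces, perturbations of class $C^1$ suffice.

The new sets differ from coderivatives in two ways. First, the inequality defining an $\varepsilon$-normal is imposed on tubes that are thin in $x$ but have a fixed size in $y$. Second, an exchange inequality couples the perturbed feasible set with the unperturbed one. The latter cannot be omitted even when the solution is unique.

The question we study is a parametric counterpart of the one answered by Gould and Tolle [7] for constraint qualifications. Our use of Baire category in a space of perturbations follows Deville, Godefroy and Zizler [5] and Ioffe and Zaslavski [11]. The principle that generic functions have maximal subdifferentials appears, for Clarke's subdifferential, in Borwein and Wang [3].

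Section 2 introduces $\Lambda$ and $\Lambda^\infty$ and collects auxiliary facts. Section 3 constructs the perturbations. The main theorems and a chain rule are proved in Section 4. Section 5 treats finite-dimensional problems, giving a criterion for Lipschitz continuity, an explicit formula for linear constraints, and examples.

All spaces are real Banach spaces, and $B_r(a)$ is the closed ball with center $a$ and radius $r$. The space $Z:=X\times Y$ carries the sum norm. Its points are written $z=(x,y)$, $z_k=(x_k,y_k)$ and $w=(u,v)$. We put $G:=\operatorname{gph}\Phi$ and denote the l.s.c. hull of a function $g$ by $\bar g(x):=\sup_{r>0}\inf_{B_r(x)}g$.

## 2. Basic definitions and auxiliary facts

We use the constructions of [16, Section 2]. For $a\in\operatorname{cl}\Omega$, for $g$ finite at $a$, and for $\varepsilon\ge0$, let

$$\hat N_\varepsilon(a;\Omega):=\Big\{a^*\ \Big|\ \limsup_{b\to a,\ b\in\Omega}\frac{\langle a^*,b-a\rangle}{\|b-a\|}\le\varepsilon\Big\},$$

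$$\hat\partial_\varepsilon g(a):=\Big\{a^*\ \Big|\ \liminf_{b\to a}\frac{g(b)-g(a)-\langle a^*,b-a\rangle}{\|b-a\|}\ge-\varepsilon\Big\}.$$

The normal cone $N(a;\Omega)$ consists of the weak-star limits of sequences $a_k^*\in\hat N_{\varepsilon_k}(a_k;\Omega)$ with $a_k\in\operatorname{cl}\Omega$, $a_k\to a$ and $\varepsilon_k\to0$. One has $x^*\in\partial g(\bar x)$, respectively $x^*\in\partial^\infty g(\bar x)$, when $(x^*,-1)$, respectively $(x^*,0)$, belongs to $N((\bar x,g(\bar x));\operatorname{epi}g)$. A set and its closure have the same normals. Hence $g$ and $\bar g$ have the same subdifferentials at any point where $g$ is finite and l.s.c.

The coderivative is $D^*\Phi(p)(y^*):=\{x^*\mid(x^*,-y^*)\in N(p;G)\}$. Requiring the $Y^*$-components of the approximating $\varepsilon_k$-normals to converge in norm gives the *mixed coderivative* $D^*_M\Phi(p)(y^*)\subset D^*\Phi(p)(y^*)$; see [14].

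Ekeland's principle [6] is used in the following form. Let $F$ be l.s.c. and bounded below on a closed subset of a Banach space, and let $F(a)\le\inf F+\sigma r<\infty$ with $\sigma,r>0$. Then some point $b\in B_r(a)$ of this set satisfies $F(b)\le F(a)$ and minimizes $F+\sigma\|\cdot-b\|$. We call $\sigma$ the slope.

The first lemma treats both subdifferentials at once. Its singular part differs from the Asplund space representation in [17] in that the multiplier $\lambda_k$ does not rescale the error $\varepsilon_k$.

**Lemma 2.1.** *Let $g:X\to\bar{\mathbb R}$ be l.s.c. and finite at $\bar x$. Then $x^*\in\partial g(\bar x)$ (respectively, $x^*\in\partial^\infty g(\bar x)$) if and only if there are sequences with*

$$u_k\to\bar x,\quad g(u_k)\to g(\bar x),\quad 0<\varepsilon_k\to0,\quad x_k^*\xrightarrow{w^*}x^*,\quad x_k^*\in\hat\partial_{\varepsilon_k}(\lambda_kg)(u_k),\tag{2.1}$$

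*where $\lambda_k>0$ and $\lambda_k\to1$ (respectively, $\lambda_k\to0$).*

**Proof.** Since $\hat\partial_\varepsilon(\lambda g)=\lambda\hat\partial_{\varepsilon/\lambda}g$, the assertion for $\partial g$ is equivalent to the same assertion with $\lambda_k\equiv1$. That is Kruger's representation [16, (2.5)]. Next, (2.1) implies $(x_k^*,-\lambda_k)\in\hat N_{\varepsilon_k}((u_k,g(u_k));\operatorname{epi}g)$, which gives sufficiency for $\partial^\infty g$.

Let $x^*\in\partial^\infty g(\bar x)$. There are $(x_k,\mu_k)\to(\bar x,g(\bar x))$ in $\operatorname{epi}g$, functionals $x_k^*\xrightarrow{w^*}x^*$, and positive numbers $\gamma_k,\rho_k\to0$ such that

$$\langle x_k^*,x-x_k\rangle\le\gamma_k(\|x-x_k\|+|\mu-\mu_k|)$$

for all $(x,\mu)\in\operatorname{epi}g$ with $\|x-x_k\|\le\rho_k$ and $|\mu-\mu_k|\le\rho_k$. Choose $0<r_k\le\rho_k$ with $r_k\|x_k^*\|\le\gamma_k\rho_k$. Then

$$\langle x_k^*,x-x_k\rangle\le\gamma_k\big(\|x-x_k\|+(g(x)-\mu_k)^+\big)\quad\forall x\in B_{r_k}(x_k).$$

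Indeed, take $\mu=\max\{g(x),\mu_k\}$ if $g(x)\le\mu_k+\rho_k$, and use the choice of $r_k$ otherwise. We may assume that $g$ is bounded below on these balls.

The function $h_k(t):=\frac{r_k}{2}\log\big(1+e^{2(t-\mu_k)/r_k}\big)$ satisfies $0<h_k'<1$, $h_k(t)\ge(t-\mu_k)^+$, and $h_k(t)\le r_k/2$ for $t\le\mu_k$. With $h_k(\infty):=\infty$, it follows that

$$F_k(x):=\gamma_k\big(h_k(g(x))+\|x-x_k\|\big)-\langle x_k^*,x-x_k\rangle$$

is l.s.c. and nonnegative on $B_{r_k}(x_k)$, and $F_k(x_k)\le\gamma_kr_k/2$. Ekeland's principle with slope $\gamma_k$ gives $u_k\in B_{r_k/2}(x_k)$ such that $F_k(u_k)\le\gamma_kr_k/2$ and

$$\gamma_kh_k(g(x))\ge\gamma_kh_k(g(u_k))+\langle x_k^*,x-u_k\rangle-2\gamma_k\|x-u_k\|$$

near $u_k$. The bound on $F_k(u_k)$ yields $g(u_k)\le\mu_k+2\rho_k$, so $g(u_k)\to g(\bar x)$ by lower semicontinuity. Apply the increasing differentiable inverse of $\gamma_kh_k$ to the last display. This gives $x_k^*\in\hat\partial_{2\gamma_k}(\lambda_kg)(u_k)$ with $\lambda_k:=\gamma_kh_k'(g(u_k))\in(0,\gamma_k)$. □

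The next two facts are standard, and we include their short proofs.

**Lemma 2.2.** *Let $g$ and $g_j$ be l.s.c. with $g-\alpha_j\le g_j\le g+\alpha_j$, where $0<\alpha_j\to0$. If $x^*\in\hat\partial_\varepsilon g(u)$ and $\varepsilon'>\varepsilon$, then there are $u_j\to u$ such that $g_j(u_j)\to g(u)$ and $x^*\in\hat\partial_{\varepsilon'}g_j(u_j)$ for all large $j$.*

**Proof.** Put $\sigma:=(\varepsilon'-\varepsilon)/2$ and $F_j:=g_j-\langle x^*,\cdot-u\rangle+(\varepsilon+\sigma)\|\cdot-u\|$. On a fixed ball around $u$ one has $F_j\ge g(u)-\alpha_j$, while $F_j(u)\le g(u)+\alpha_j$. Ekeland's principle with slope $\sigma$ gives $u_j$ with $\|u_j-u\|\le2\alpha_j/\sigma$ and $|F_j(u_j)-g(u)|\le\alpha_j$. For large $j$ this point is interior to the ball, and its minimality gives $x^*\in\hat\partial_{\varepsilon+2\sigma}g_j(u_j)$. □

**Lemma 2.3.** *Let $\psi$ be strictly differentiable at each point of a compact set $K\subset Z$. Then $\psi'$ is bounded on $K$, and for every $\varepsilon>0$ there is $\delta>0$ such that*

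$$|\psi(z)-\psi(z')-\langle\psi'(p),z-z'\rangle|\le\varepsilon\|z-z'\|\quad\forall p\in K,\ z,z'\in B_\delta(p).$$

**Proof.** Cover $K$ by finitely many balls $B_{\delta_i}(p_i)$, $p_i\in K$, such that the inequality holds for $p_i$ with constant $\varepsilon/2$ on $B_{2\delta_i}(p_i)$. Then $\|\psi'(p)-\psi'(p_i)\|\le\varepsilon/2$ for $p\in K\cap B_{\delta_i}(p_i)$. Take $\delta:=\min_i\delta_i$. □

We impose the following assumptions on (1.1).

**(H1)** $G$ is closed, the restriction of $\varphi$ to $G$ is l.s.c., and $m(\bar x)$ is finite.

**(H2)** $\varphi$ is strictly differentiable at every point of $\Sigma$.

**(H3)** Whenever $x_k\to\bar x$ and real numbers $\mu_k>m(x_k)$ satisfy $\limsup\mu_k\le m(\bar x)$, there are $y_k\in\Phi(x_k)$ with $\varphi(x_k,y_k)\le\mu_k$ that have a convergent subsequence.

Lower semicompactness of $M$ provides such a sequence with $y_k\in M(x_k)$, so it implies (H3). Condition (H3) does not require the perturbed problems to have solutions.

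By (H1), any subsequential limit $y$ in (H3) lies in $\Phi(\bar x)$ and satisfies $m(\bar x)\le\varphi(\bar x,y)\le\limsup\mu_k$. Thus $y\in M(\bar x)$ and $\limsup\mu_k=m(\bar x)$. In particular, $\Sigma\ne\emptyset$ and $m$ is l.s.c. at $\bar x$.

For $p,\bar z\in\Sigma$, $h,z'\in Z$ and $\varepsilon,\delta>0$, define

$$\ell_p^\varepsilon(h):=\langle\varphi'(p),h\rangle+\varepsilon\|h\|,$$

$$c_{\bar z}^{\varepsilon,\delta}(z'):=\sup_{r>0}\ \inf\big\{\ell_{\bar z}^\varepsilon(w-z')\ \big|\ w=(u,v)\in G\cap B_\delta(\bar z),\ \|u-\bar x\|\le r\big\}.\tag{2.2}$$

The number (2.2) is finite. It measures the least first-order cost of returning from $z'$ to the unperturbed feasible set near $\bar z$.

**Definition 2.4.** A sequence $(z_k,x_k^*,\lambda_k)\in G\times X^*\times(0,\infty)$ with $z_k\to\bar z\in\Sigma$ is *effective* if for every $\varepsilon>0$ and every compact $K\subset\Sigma$ there is $\delta>0$ with the following property. For each sufficiently large $k$ there is a neighborhood $U_k$ of $x_k$ such that all $z=(x,y)\in G$ with $x\in U_k$ satisfy the *tube inequality*

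$$\langle x_k^*,x-x_k\rangle-\varepsilon\|x-x_k\|\le\lambda_k\,\ell_{\bar z}^\varepsilon(z-z_k)\quad\text{if }z\in B_\delta(\bar z),\tag{2.3}$$

and the *exchange inequality*

$$\langle x_k^*,x-x_k\rangle-\varepsilon\|x-x_k\|\le\lambda_k\big[\ell_p^\varepsilon(z-p)+c_k\big]\quad\text{if }p\in K,\ z\in B_\delta(p),\tag{2.4}$$

where $c_k:=c_{\bar z}^{\varepsilon,\delta}(z_k)$. The set $\Lambda$ (respectively, $\Lambda^\infty$) consists of all $x^*$ such that $x_k^*\xrightarrow{w^*}x^*$ for some effective sequence with $\lambda_k\to1$ (respectively, $\lambda_k\to0$).

These sets depend only on the first-order data. Decreasing $\delta$ preserves (2.3) and (2.4), since it cannot decrease $c_k$.

The exchange inequality has a simple meaning. If $p$ is optimal for $\bar x$ and $z_k$ is optimal for $x_k$, then the total cost cannot be lowered by moving $p$ to a feasible point over $x_k$ while moving $z_k$ to a feasible point over $\bar x$.

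## 3. Perturbations of the cost

In this section we assume (H1)–(H3) and construct costs for which a given effective sequence produces subgradients.

Let $\mathcal L$ be the Banach space of bounded Lipschitz functions $\theta:Z\to\mathbb R$ with norm $\|\theta\|_{\mathcal L}:=\|\theta\|_\infty+\operatorname{Lip}\theta$. Denote by $m_\theta$ the marginal function (1.1) with cost $\varphi+\theta$. Clearly,

$$\bar m_\theta\le\bar m_{\theta'}+\|\theta-\theta'\|_\infty\quad\forall\theta,\theta'\in\mathcal L.\tag{3.1}$$

Consider the sets

$$\mathcal A:=\{\theta\in\mathcal L\mid\theta=0\text{ on }\Sigma,\ \bar m_\theta(\bar x)\ge m(\bar x)\},$$

$$\mathcal C:=\{\theta\in\mathcal A\mid\theta\text{ has strict derivative }0\text{ at every point of }\Sigma\},$$

and let $\mathcal C^1$ consist of the continuously Fréchet differentiable members of $\mathcal C$. For $\theta\in\mathcal A$ one has $\bar m_\theta(\bar x)=m_\theta(\bar x)=m(\bar x)$. The sets $\mathcal C$ and $\mathcal C^1$ contain $0$ and are closed in $\mathcal L$, so they are complete metric spaces.

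We call $\theta\in\mathcal C$ *admissible* if the cost $\varphi+\theta$ satisfies (H3) and its solution set at $\bar x$ is exactly $M(\bar x)$. Such a cost satisfies (H1)–(H3) and has the same first-order data as $\varphi$.

**Lemma 3.1.** *Let $\mathcal U\subset\mathcal A$ be open in $\mathcal A$ for the norm $\|\cdot\|_\infty$. Suppose that for every $\theta\in\mathcal C$ there are $\tau\in\mathcal L$ of arbitrarily small norm with $\theta+\tau\in\mathcal U$. Then $\mathcal U\cap\mathcal C$ is open and dense in $\mathcal C$. If $X$ and $Y$ are Hilbert spaces, then $\mathcal U\cap\mathcal C^1$ is open and dense in $\mathcal C^1$.*

**Proof.** Openness is immediate. Take $\theta,\tau$ as in the statement and $s>0$. In general put $\hat\tau:=\tau$. In the Hilbert case choose instead a $C^1$ function $\hat\tau$ with $\|\hat\tau-\tau\|_\infty\le s$ and $\operatorname{Lip}\hat\tau\le2\operatorname{Lip}\tau$. This is possible because a bounded Lipschitz function on a Hilbert space is a uniform limit of $C^1$ functions with no larger Lipschitz constant [12]. The factor $2$ accounts for the sum norm on $Z$.

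Let $T\in C^1(\mathbb R)$ satisfy $0\le T'\le1$, $T=0$ on $[-2s,2s]$, and $|T(t)-t|\le3s$. Put $\tilde\tau:=T\circ\hat\tau$. This function vanishes on the neighborhood $\{|\tau|<s\}$ of $\Sigma$. Since $T(t)\ge\min\{t+2s,0\}$, we have $\tilde\tau\ge\min\{\tau,0\}$, and hence

$$m_{\theta+\tilde\tau}\ge\min\{m_{\theta+\tau},m_\theta\}.$$

Therefore $\theta+\tilde\tau\in\mathcal C$. In the Hilbert case it belongs to $\mathcal C^1$ whenever $\theta$ does.

Finally, $\|\tilde\tau-\tau\|_\infty\le4s$, so $\theta+\tilde\tau\in\mathcal U$ for small $s$. Density follows from $\|\tilde\tau\|_{\mathcal L}\le2\|\tau\|_{\mathcal L}+4s$. □

The next lemma is the main step toward sharpness. We write $d(z):=\operatorname{dist}(z,\Sigma)$.

**Lemma 3.2.** *Let $M(\bar x)$ be compact, let $(z_k,x_k^*,\lambda_k)$ be effective, and let $\theta\in\mathcal C$ and $\eta>0$. Then for all large $k$ there is $\tau_k\in\mathcal L$ such that*

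$$\|\tau_k\|_{\mathcal L}\le2\eta,\qquad\theta+\tau_k\in\mathcal A,\qquad x_k^*\in\hat\partial_\eta(\lambda_k\bar m_{\theta+\tau_k})(x_k),$$

*and $\bar m_{\theta+\tau_k}(x_k)\to m(\bar x)$.*

**Proof.** We may suppose that $m(\bar x)=0$. Put $\psi:=\varphi+\theta$, $\varepsilon:=\eta/2$ and $\bar z:=\lim z_k$. Choose $\delta\in(0,1]$ as in Definition 2.4 for $K=\Sigma$. By Lemma 2.3 we may decrease it so that

$$\psi(z)-\psi(z')\le\ell_p^\varepsilon(z-z')\le\psi(z)-\psi(z')+\eta\|z-z'\|\quad\forall p\in\Sigma,\ z,z'\in B_\delta(p).\tag{3.2}$$

For large $k$, the first inequality and $\bar m_\theta(\bar x)=0$ give $c_k\ge-\psi(z_k)$. Taking $w=\bar z$ in (2.2) gives $c_k\le\ell_{\bar z}^\varepsilon(\bar z-z_k)$. Since $\psi(z_k)\to0$, we obtain $c_k\to0$. Define

$$a_k(z):=\eta\|z-z_k\|-\psi(z_k)-c_k,\qquad b(z):=\eta\min\{d(z),1\},\qquad\tau_k:=\min\{a_k,b\}.$$

Put $\beta:=\eta\delta/8$. For all large $k$ we have $\|\tau_k\|_{\mathcal L}\le2\eta$, $z_k\in B_\delta(\bar z)$ and $|c_k|\le\beta$. Moreover, $a_k\ge4\beta$ outside $B_\delta(\bar z)$, and $m_\theta\ge-\beta$ near $x_k$. Fix such a $k$ for which (2.3) and (2.4) hold.

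First we verify that $\theta+\tau_k\in\mathcal A$. Let $w=(u,v)\in G$. If $\tau_k(w)\ge0$, then $\psi(w)+\tau_k(w)\ge m_\theta(u)$. Otherwise $\tau_k(w)=a_k(w)$ and $w\in B_\delta(\bar z)$, so (3.2) yields

$$\psi(w)+\tau_k(w)\ge\ell_{\bar z}^\varepsilon(w-z_k)-c_k.$$

Take the infimum over $\|u-\bar x\|\le r$ and let $r\downarrow0$. By (2.2) we get $\bar m_{\theta+\tau_k}(\bar x)\ge0$. Since $\psi=0$ on $\Sigma$, this forces $\tau_k\ge0$ on $\Sigma$. Also $\tau_k\le b=0$ there, so $\theta+\tau_k\in\mathcal A$.

Now put $q_k(x):=\lambda_k^{-1}(\langle x_k^*,x-x_k\rangle-\varepsilon\|x-x_k\|)$. Shrink $U_k$ to an open neighborhood of $x_k$ on which $q_k\le\beta$ and $m_\theta\ge-\beta$. We claim that

$$\psi(z)+\tau_k(z)+c_k\ge q_k(x)\quad\text{for all }z=(x,y)\in G\text{ with }x\in U_k.\tag{3.3}$$

There are three cases.

- If $\tau_k(z)\ge4\beta$, the left-hand side is at least $2\beta$.
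- If $\tau_k(z)=a_k(z)<4\beta$, then $z\in B_\delta(\bar z)$. By (3.2) the left-hand side is at least $\ell_{\bar z}^\varepsilon(z-z_k)$, and (2.3) applies.
- If $\tau_k(z)=b(z)<4\beta$, then $d(z)<\delta$. Let $p\in\Sigma$ be nearest to $z$. The left-hand side equals $\psi(z)-\psi(p)+\eta\|z-p\|+c_k$. By (3.2) this is at least $\ell_p^\varepsilon(z-p)+c_k$, and (2.4) applies.

Thus (3.3) holds, and $\bar m_{\theta+\tau_k}\ge q_k-c_k$ on $U_k$ by continuity of $q_k$. Equality holds at $x_k$, because $\psi(z_k)+\tau_k(z_k)\le\psi(z_k)+a_k(z_k)=-c_k$. This proves the subgradient inclusion and shows that $\bar m_{\theta+\tau_k}(x_k)=-c_k\to0$. □

## 4. Sharp estimates for marginal functions and a chain rule

We begin with the refinement of (1.2). The appearance of $D_M^*$ below is already implicit in the proof in [16]. The new objects are the intermediate sets.

**Theorem 4.1.** *Let $X$ and $Y$ be Banach spaces and let (H1)–(H3) hold. Then*

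$$\partial m(\bar x)\subset\Lambda\subset\bigcup_{p\in\Sigma}\big[\varphi'_x(p)+D_M^*\Phi(p)(\varphi'_y(p))\big],\tag{4.1}$$

$$\partial^\infty m(\bar x)\subset\Lambda^\infty\subset\bigcup_{p\in\Sigma}D_M^*\Phi(p)(0).\tag{4.2}$$

**Proof.** For an effective sequence and any $\varepsilon>0$, inequality (2.3) gives

$$(x_k^*,0)-\lambda_k\varphi'(\bar z)\in\hat N_{\varepsilon(1+\lambda_k)}(z_k;G)\quad\text{for all large }k.\tag{4.3}$$

When $\lambda_k$ converges, the $Y^*$-components in (4.3) converge in norm. This proves the right-hand inclusions.

Let $x^*$ belong to $\partial m(\bar x)$ or $\partial^\infty m(\bar x)$, and take the sequences (2.1) for $g:=\bar m$. Since $\varphi(x,y)\ge g(x)$ on $G$, there are $r_k\in(0,1/k)$ such that

$$F_k(z):=\lambda_k(\varphi(z)-g(u_k))-\langle x_k^*,x-u_k\rangle+2\varepsilon_k\|x-u_k\|\ge0$$

on the closed set $G_k:=\{z\in G\mid\|x-u_k\|\le r_k\}$.

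We first find, along a subsequence, points $z_k\in G$ with $z_k\to\bar z\in\Sigma$ and numbers $0\le\sigma_k\le\|x_k-\bar x\|/k$ such that

$$\langle x_k^*,x-x_k\rangle-2\varepsilon_k\|x-x_k\|\le\lambda_k\big[\varphi(z)-\varphi(z_k)+\sigma_k\|z-z_k\|\big]\tag{4.4}$$

for all $z\in G$ with $x$ in some neighborhood $U_k$ of $x_k$.

If $u_k=\bar x$ infinitely often, take any $\bar z\in\Sigma$ and put $z_k:=\bar z$, $\sigma_k:=0$. Otherwise we may assume that $0<r_k\le\|u_k-\bar x\|/2$, and we put $\sigma_k:=r_k/k$. The point $(u_k,g(u_k))$ lies in the closure of $\operatorname{epi}m$. Hence we can choose $(u_k',\mu_k)$ with $\mu_k>m(u_k')$ so close to it that $\|u_k'-u_k\|<r_k/2$, $|\mu_k-g(u_k)|<1/k$, and

$$F_k(u_k',v)\le\lambda_k\sigma_kr_k/2\quad\text{whenever }v\in\Phi(u_k'),\ \varphi(u_k',v)\le\mu_k.$$

By (H3) there are such points $v=v_k$ with $(u_k',v_k)\to\bar z\in\Sigma$ along a subsequence. Ekeland's principle on $G_k$ with slope $\lambda_k\sigma_k$ gives a point $z_k$ within $r_k/2$ of $(u_k',v_k)$. Then $\|x_k-u_k\|<r_k$, so the minimality of $z_k$ yields (4.4). Also $\|x_k-\bar x\|\ge r_k$, which gives the required bound on $\sigma_k$.

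It remains to show that $(z_k,x_k^*,\lambda_k)$ is effective. Fix $\varepsilon>0$ and a compact set $K\subset\Sigma$. By Lemma 2.3 there is $\delta>0$ such that

$$\varphi(z)-\varphi(z')\le\ell_p^{\varepsilon/2}(z-z')\quad\forall p\in K\cup\{\bar z\},\ z,z'\in B_\delta(p).\tag{4.5}$$

For large $k$ we have $z_k\in B_\delta(\bar z)$, $2\varepsilon_k\le\varepsilon$ and $\sigma_k\le\varepsilon/2$. Then (4.4) and (4.5) imply (2.3).

For $w=(u,v)\in G\cap B_\delta(\bar z)$, inequality (4.5) gives $\ell_{\bar z}^\varepsilon(w-z_k)\ge m(u)-\varphi(z_k)$. Since $m$ is l.s.c. at $\bar x$, we get $c_k\ge m(\bar x)-\varphi(z_k)$. Using $\varphi(p)=m(\bar x)$, we conclude that

$$\varphi(z)-\varphi(z_k)\le\ell_p^{\varepsilon/2}(z-p)+c_k\quad\forall p\in K,\ z\in B_\delta(p).\tag{4.6}$$

For these $z$ one has $\|z-z_k\|\le R:=\operatorname{diam}(K\cup\{\bar z\})+2\delta$. Shrink $U_k$ so that $\|x_k-\bar x\|\le2\|x-\bar x\|$ on $U_k$; this is automatic if $x_k=\bar x$. For $x\in U_k$ and large $k$ it follows that

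$$\sigma_k\|z-z_k\|\le\frac{2R}{k}\|x-\bar x\|\le\frac\varepsilon2\|z-p\|.$$

Together with (4.4) and (4.6), this proves (2.4). □

The following theorem shows that the left-hand inclusions cannot be improved when the solution set is compact.

**Theorem 4.2.** *Let $X$ and $Y$ be Banach spaces, let (H1)–(H3) hold, and let $M(\bar x)$ be compact.*

(i) *For every $\rho>0$ one has*

$$\Lambda=\bigcup_\theta\partial m_\theta(\bar x),\qquad\Lambda^\infty=\bigcup_\theta\partial^\infty m_\theta(\bar x),$$

*where the unions run over all admissible $\theta\in\mathcal C$ with $\|\theta\|_{\mathcal L}<\rho$.*

(ii) *If $X$ is separable, there is a dense $G_\delta$ subset of $\mathcal C$ whose members are admissible and satisfy*

$$\partial m_\theta(\bar x)=\Lambda,\qquad\partial^\infty m_\theta(\bar x)=\Lambda^\infty.\tag{4.7}$$

(iii) *If $X$ and $Y$ are Hilbert spaces, assertions (i) and (ii) remain true with $\mathcal C^1$ in place of $\mathcal C$.*

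**Proof.** Suppose that $m(\bar x)=0$. Theorem 4.1 applied to $\varphi+\theta$ gives $\partial m_\theta(\bar x)\subset\Lambda$ and $\partial^\infty m_\theta(\bar x)\subset\Lambda^\infty$ for every admissible $\theta$. For the opposite inclusions we use two families of open dense sets.

Let $\mathcal V_n$ consist of those $\theta\in\mathcal A$ for which there is $r>0$ with

$$\inf\{\varphi(z)+\theta(z)\mid z\in G,\ \|x-\bar x\|\le r,\ d(z)\ge1/n\}>0.$$

This set is open in $\mathcal A$ for $\|\cdot\|_\infty$. It contains $\theta+\eta\min\{d,1\}$ for all $\theta\in\mathcal C$ and $\eta>0$. By Lemma 3.1, $\mathcal V_n\cap\mathcal C$ is open and dense in $\mathcal C$.

Suppose that $\theta\in\mathcal C$ lies in every $\mathcal V_n$. Then each sequence $z_k\in G$ with $x_k\to\bar x$ and $\limsup(\varphi+\theta)(z_k)\le0$ satisfies $d(z_k)\to0$. By compactness it has a subsequence converging to a point of $\Sigma$. This gives (H3) for $\varphi+\theta$ and, applied to constant sequences, shows that no new solutions appear at $\bar x$. Hence $\theta$ is admissible.

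Next, for $W\subset X^*\times\mathbb R$ let $\mathcal U(W,n)$ consist of those $\theta\in\mathcal A$ for which there are $(u^*,\lambda)\in W$ with $\lambda>0$, a number $\gamma\in[0,1/n)$, and $u\in X$ such that

$$\|u-\bar x\|<1/n,\qquad|\bar m_\theta(u)|<1/n,\qquad u^*\in\hat\partial_\gamma(\lambda\bar m_\theta)(u).$$

By (3.1) and Lemma 2.2, this set is open in $\mathcal A$ for $\|\cdot\|_\infty$. Say that $W$ *contains a tail* if $(x_k^*,\lambda_k)\in W$ for all large $k$ along some effective sequence. For such $W$, Lemma 3.2 with arbitrarily small $\eta<1/n$ verifies the hypothesis of Lemma 3.1. Thus $\mathcal U(W,n)\cap\mathcal C$ is open and dense in $\mathcal C$.

To prove (i), take $x^*\in\Lambda$ and an effective sequence generating it. Put $W_n:=\{(x_k^*,\lambda_k)\mid k\ge n\}$. By Baire's theorem, some $\theta\in\mathcal C$ with $\|\theta\|_{\mathcal L}<\rho$ belongs to all the sets $\mathcal V_n$ and $\mathcal U(W_n,n)$. It is admissible, and Lemma 2.1 gives $x^*\in\partial\bar m_\theta(\bar x)=\partial m_\theta(\bar x)$. The same argument applies to $\Lambda^\infty$.

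To prove (ii), equip

$$Q_j:=\{(u^*,\lambda)\mid\|u^*\|\le j,\ 0\le\lambda\le j\},\qquad j=1,2,\ldots,$$

with the product of the weak-star and the usual topologies. Since $X$ is separable, each $Q_j$ is compact and metrizable. Fix a compatible metric and a countable base $\mathcal B_j$ for it. Let $\mathcal R$ be the intersection of $\mathcal C$ with all the sets $\mathcal V_n$ and all the sets $\mathcal U(W,n)$ for which $W\in\bigcup_j\mathcal B_j$ contains a tail. Then $\mathcal R$ is a dense $G_\delta$ subset of $\mathcal C$, and its members are admissible.

Let $\theta\in\mathcal R$, and let $x^*\in\Lambda$ be generated by an effective sequence. By uniform boundedness, the pairs $(x_k^*,\lambda_k)$ and their limit $(x^*,1)$ lie in some $Q_j$. Choose $W_n\in\mathcal B_j$ containing $(x^*,1)$ and having diameter less than $1/n$. Each $W_n$ contains a tail, so $\theta\in\mathcal U(W_n,n)$ for all $n$. Lemma 2.1 now gives $x^*\in\partial m_\theta(\bar x)$. Replacing $(x^*,1)$ by $(x^*,0)$ proves the singular equality in (4.7).

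For (iii), repeat the argument in $\mathcal C^1$, using the last assertion of Lemma 3.1. □

**Remark 4.3.** (a) Consider any upper estimate for $\partial m(\bar x)$ that depends only on the first-order data and is valid under (H1)–(H3). By Theorem 4.2(i), it contains $\Lambda$ whenever $M(\bar x)$ is compact. The same holds for $\Lambda^\infty$.

If $X,Y$ are Euclidean and $\Phi$ has nonempty, uniformly bounded values near $\bar x$, then every cost $\varphi+\theta$ has a lower semicompact solution map. In this case minimality also holds among estimates valid under the original assumptions of [16]. If $\varphi\in C^1$, it holds among estimates valid only for $C^1$ costs as well.

(b) Equality need not hold for an individual cost. Estimates using further information, such as higher derivatives or solutions of the perturbed problems, may be smaller. We do not claim minimality for noncompact $M(\bar x)$, or the simultaneous equalities (4.7) for nonseparable $X$.

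We close this section with compositions $(\varphi\circ\Phi)(x):=\varphi(x,\Phi(x))$. For locally Lipschitzian $\Phi$, an equality chain rule holds for every strictly differentiable cost [16, Theorem 4.2]. For merely continuous $\Phi$ we obtain a generic equality.

**Corollary 4.4.** *Let $\Phi:X\to Y$ be continuous, and let $\varphi$ be l.s.c. and strictly differentiable at $\bar z:=(\bar x,\Phi(\bar x))$. Then $\Lambda=\varphi'_x(\bar z)+D_M^*\Phi(\bar z)(\varphi'_y(\bar z))$. If $X$ is separable, then*

$$\partial\big((\varphi+\theta)\circ\Phi\big)(\bar x)=\varphi'_x(\bar z)+D_M^*\Phi(\bar z)(\varphi'_y(\bar z))\tag{4.8}$$

*for all $\theta$ in a dense $G_\delta$ subset of the space of functions in $\mathcal L$ that vanish at $\bar z$ and have strict derivative $0$ there.*

**Proof.** Assumptions (H1)–(H3) hold with $\Sigma=\{\bar z\}$, and $\mathcal C$ is the space described in the statement. Let $x^*$ belong to the right-hand side of (4.8). Absorbing the norm error of the $Y^*$-components into $\varepsilon_k$, we find $z_k\to\bar z$ in $G$, $x_k^*\xrightarrow{w^*}x^*$ and $\varepsilon_k\to0$ with

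$$(x_k^*,0)-\varphi'(\bar z)\in\hat N_{\varepsilon_k}(z_k;G).$$

Put $\lambda_k:=1$. Continuity of $\Phi$ at $x_k$ gives (2.3) once $\varepsilon_k<\varepsilon$. Continuity at $\bar x$ gives $c_k=\ell_{\bar z}^\varepsilon(\bar z-z_k)$, so (2.4) follows from (2.3) and the subadditivity of $\ell_{\bar z}^\varepsilon$. Thus $x^*\in\Lambda$. Now apply Theorems 4.1 and 4.2(ii). □

Equality (4.8) can fail for particular $\theta$. For $\Phi(x)=\sqrt{|x|}$, $\bar x=0$ and $\varphi=\theta=0$, its two sides are $\{0\}$ and $\mathbb R$.

## 5. Other consequences and examples

In this section $X$ and $Y$ are finite-dimensional Euclidean spaces. The usual sufficient condition for Lipschitz continuity of $m$ is $D^*\Phi(p)(0)=\{0\}$ for all $p\in\Sigma$. For compact solution sets, the next theorem gives the weakest sufficient condition expressible through the first-order data.

**Theorem 5.1.** *Let $X,Y$ be Euclidean, let (H1)–(H3) hold, and let $M(\bar x)$ be compact. The following are equivalent:*

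(a) $\Lambda^\infty=\{0\}$;

(b) *$m_\theta$ is Lipschitz continuous around $\bar x$ for every admissible $\theta$;*

(c) *$m_\theta$ is Lipschitz continuous around $\bar x$ for every admissible $\theta\in\mathcal C^1$.*

**Proof.** Assume (a) and let $\theta$ be admissible. Theorem 4.1 gives $\partial^\infty\bar m_\theta(\bar x)=\{0\}$. For l.s.c. functions in finite dimensions this is equivalent to Lipschitz continuity around $\bar x$ [19, Theorem 9.13]. It remains to check that $m_\theta=\bar m_\theta$ near $\bar x$.

There is $\rho>0$ with the following property: whenever $\|x-\bar x\|<\rho$ and $m_\theta(x)<\mu<m(\bar x)+\rho$, some $y\in\Phi(x)$ with $\operatorname{dist}(y,M(\bar x))\le1$ satisfies $(\varphi+\theta)(x,y)\le\mu$. Otherwise we would obtain sequences violating (H3) for $\varphi+\theta$. These points $y$ lie in a fixed compact set. Passing to the limit with (H1), we obtain $m_\theta(x)=\bar m_\theta(x)$ whenever $\|x-\bar x\|<\rho$ and $\bar m_\theta(x)<m(\bar x)+\rho$. This proves (b).

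Clearly (b) implies (c). A locally Lipschitzian function has singular subdifferential $\{0\}$, so (c) implies (a) by Theorem 4.2(iii). □

For linear constraints, $\Lambda$ can be computed at the reference parameter without sequences. For $p\in\Sigma$ and $\xi\in X$ put

$$P(p):=\varphi'_x(p)+D^*\Phi(p)(\varphi'_y(p)),\qquad h_p(\xi):=\sup_{x^*\in P(p)}\langle x^*,\xi\rangle,\qquad h(\xi):=\inf_{p\in\Sigma}h_p(\xi).$$

In this notation the first estimate in (1.2) is $\bigcup_{p\in\Sigma}P(p)$.

**Theorem 5.2.** *Let $X,Y$ be Euclidean, let (H1)–(H3) hold, and let $G$ be a convex polyhedron. Then*

$$\Lambda=\Big(\bigcap_{p\in\Sigma}P(p)\Big)\ \cup\ \bigcup_{p\in\Sigma}\big\{x^*\in P(p)\ \big|\ \langle x^*,\xi\rangle=h_p(\xi)=h(\xi)\text{ for some }\xi\ne0\big\}.\tag{5.1}$$

**Proof.** The inclusion $x^*\in P(p)$ means that

$$\langle x^*,x-\bar x\rangle\le\langle\varphi'(p),z-p\rangle\quad\forall z\in G.\tag{5.2}$$

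Let $T_p:=\mathbb R_+(G-p)$. Optimality of $p$ gives $\langle\varphi'(p),(0,\zeta)\rangle\ge0$ for $(0,\zeta)\in T_p$. Linear programming duality therefore yields

$$h_p(\xi)=\inf\{\langle\varphi'(p),(\xi,\zeta)\rangle\mid(\xi,\zeta)\in T_p\},\tag{5.3}$$

and the infimum is attained when finite.

We also use the following consequence of Hoffman's error bound [10]. There is $L>0$ such that, for every face $Q$ of $G$ (including $G$), every $z\in Q$, and every $x'$ in the projection of $Q$ onto $X$, some $z'=(x',y')\in Q$ satisfies $\|z'-z\|\le L\|x'-x\|$.

First we prove "$\supset$". If $x^*\in\bigcap_pP(p)$, take the constant sequence $(\bar z,x^*,1)$ with any $\bar z\in\Sigma$. Then (5.2) gives $c_k\ge0$, as well as (2.3) and (2.4).

Now let $x^*\in P(\bar z)$ with $\langle x^*,\xi\rangle=h_{\bar z}(\xi)=h(\xi)$ and $\|\xi\|=1$. Let $\zeta$ attain the infimum in (5.3) for $p=\bar z$. Put $z_k:=\bar z+t_k(\xi,\zeta)\in G$ with $t_k\downarrow0$, and let $x_k^*:=x^*$, $\lambda_k:=1$. For $p=\bar z$, inequality (5.2) is an equality at $z_k$. Hence

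$$\langle x^*,x-x_k\rangle\le\langle\varphi'(\bar z),z-z_k\rangle\quad\forall z\in G.$$

This gives (2.3) and $c_k\ge t_k(\varepsilon-h(\xi))$. Given $z\in G$, choose $z'\in G$ over $x_k$ with $\|z'-z\|\le L\|x-x_k\|$. By (5.3), $\langle\varphi'(p),z'-p\rangle\ge t_kh(\xi)$ for all $p\in\Sigma$. For $p$ in a compact set $K\subset\Sigma$ we obtain

$$\ell_p^\varepsilon(z-p)+c_k\ge\varepsilon t_k-L\|x-x_k\|\sup_K\|\varphi'\|.$$

Thus (2.4) holds for $x$ close to $x_k$, and $x^*\in\Lambda$.

To prove "$\subset$", take an effective sequence generating $x^*\in\Lambda$. Since $G$ is convex, $\hat N_\varepsilon(z;G)$ is the closed $\varepsilon$-neighborhood of $N(z;G)$. There are only finitely many normal cones, so we may assume that $N(z_k;G)$ is independent of $k$. By (4.3) this cone contains $(x^*,0)-\varphi'(\bar z)$.

The face $Q$ of $G$ on which this functional is maximal contains all $z_k$ and hence $\bar z$. Therefore $x^*\in P(\bar z)$ and

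$$\langle\varphi'(\bar z),z-z'\rangle=\langle x^*,x-x'\rangle\quad\forall z,z'\in Q.\tag{5.4}$$

Put $t_k:=\|x_k-\bar x\|$, and choose $w_k\in Q$ over $\bar x$ with $\|w_k-z_k\|\le Lt_k$. Using $w_k$ in (2.2), for any fixed $\varepsilon,\delta$ and large $k$ we get

$$c_k\le\langle x^*,\bar x-x_k\rangle+\varepsilon Lt_k.\tag{5.5}$$

Suppose that $t_k=0$ infinitely often, and fix $p\in\Sigma$. For large such $k$, inequalities (2.4) with $K=\{p\}$ and (5.5) give $(x_k^*,0)-\lambda_k\varphi'(p)\in\hat N_{\varepsilon(1+\lambda_k)}(p;G)$. Letting $k\to\infty$ and then $\varepsilon\downarrow0$, we obtain $x^*\in P(p)$. So $x^*\in\bigcap_pP(p)$.

Otherwise we may assume that $\xi_k:=(x_k-\bar x)/t_k\to\xi\ne0$. By (5.3) and (5.4), $h_{\bar z}(\xi_k)\le\langle x^*,\xi_k\rangle$. Since $h_{\bar z}$ is l.s.c. and $x^*\in P(\bar z)$, we get $h_{\bar z}(\xi)=\langle x^*,\xi\rangle$.

Let $p\in\Sigma$ and $(\xi,\zeta)\in T_p$. Hoffman's bound gives $z_k'\in G$ over $x_k$ with $z_k'=p+t_k(\xi,\zeta)+o(t_k)$. Inequality (2.4) at $z_k'$ reads $0\le\ell_p^\varepsilon(z_k'-p)+c_k$. Insert (5.5), divide by $t_k$, and let $k\to\infty$ and then $\varepsilon\downarrow0$. This yields $\langle x^*,\xi\rangle\le\langle\varphi'(p),(\xi,\zeta)\rangle$. By (5.3), $\langle x^*,\xi\rangle\le h_p(\xi)$ for every $p\in\Sigma$, which completes the proof of (5.1). □

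If $\Phi$ is a constant polytope and $X\ne\{0\}$, formula (5.1) keeps exactly those gradients $\varphi'_x(p)$, $p\in\Sigma$, that lie on the boundary of their convex hull. A corresponding boundary inclusion is known for reachable gradients of semiconcave functions [4, Chapter 3].

For instance, let $\varphi(x,y)=\langle x,y\rangle$, $\Phi\equiv[-1,1]^n$ and $\bar x=0$. Then (1.2) gives the whole cube, $\Lambda$ is its boundary, and $\partial m(0)$ is the set of its vertices. For generic $\theta\in\mathcal C^1$, the subdifferential $\partial m_\theta(0)$ is the entire boundary.

The next example shows that the improvement over (1.2) is also present for a unique solution.

**Example 5.3.** Let $X=Y=\mathbb R$, $\bar x=0$, $\varphi(x,y)=y$, $\Phi(0)=\{0\}$, and

$$\Phi(x)=\{0,\ x^2(2+\sin x^{-2})\}\quad\text{for }x\ne0.$$

The derivative of the second branch takes every real value arbitrarily close to $0$ on either side. Hence $D^*\Phi(0,0)(1)=D^*\Phi(0,0)(0)=\mathbb R$. The directional coderivatives of [2] have the same values in both tangent directions $(\pm1,0)$.

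On the other hand, (2.3) at $z=(x_k,0)$ with $\varepsilon<1$ forces $y_k=0$ for large $k$. At $z=(x,0)$ it then gives $|x_k^*|\le\varepsilon(1+\lambda_k)$. Since $m\equiv0$, we conclude that $\Lambda=\Lambda^\infty=\{0\}$. In particular, Theorem 5.1 yields Lipschitz continuity of all admissible $m_\theta$, although the coderivative condition fails.

Finally, we show that the tube inequality alone does not give the smallest estimate.

**Example 5.4.** Let $X=\mathbb R$, $Y=\mathbb R^2$ and $\bar x=0$. Write $y=(s,t)$ and put

$$\varphi(x,s,t)=s^2+t,\qquad\Phi(x)=\{(0,0)\}\cup\big([0,1]\times\{|x|\}\big).$$

Then $m\equiv0$, $\Sigma=\{0\}$ and $\varphi'(0)=(0,0,1)$. The sequence $z_k=(k^{-2},k^{-1},k^{-2})$ with $x_k^*=\lambda_k=1$ satisfies (2.3). This is immediate on the second branch. On the first branch the right-hand side is at least $\varepsilon k^{-1}-k^{-2}$, which is positive for large $k$. Thus (2.3) alone would admit $x^*=1$.

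Now let $(z_k,x_k^*,\lambda_k)$ be any effective sequence with $\lambda_k\to1$, let $\varepsilon<1/3$, and let $k$ be large. Suppose that $z_k=(x_k,s_k,|x_k|)$ with $x_k\ne0$. The point $w=(0,s_k,0)$ shows that $c_k\le(2\varepsilon-1)|x_k|$. Then (2.4) at $z=(x_k,0,0)$ gives $0\le(3\varepsilon-1)|x_k|$, a contradiction.

So either $y_k=0$, or $x_k=0$ and $c_k\le0$. Testing (2.3) in the first case and (2.4) in the second at $z=(x,0,0)$ gives $|x_k^*|\le\varepsilon(1+\lambda_k)$. Hence $\Lambda=\{0\}$.
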